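# Negative Curvature from the Partial Cholesky Factorization of a Random Hessian

Claude

*Autonomous unpublished manuscript*

**Abstract**

The modified Newton method of Forsgren, Gill and Murray applies the Cholesky algorithm with complete pivoting until no acceptable pivot remains. A direction of negative curvature $d$ is then found by releasing one or two of the unfactorized variables. In their tests, $d$ usually had at least a tenth of the best possible curvature.

We ask what happens for a typical large Hessian. The model is $H=\mu I+W$, where $W$ is an $n\times n$ GOE matrix with limiting spectrum $[-2,2]$ and $\mu\in(0,2)$ is fixed. The pivot tolerance is fixed and sufficiently small. With probability tending to one, the largest fraction of $\lambda_{\min}(H)$ obtainable by releasing $q$ variables has exact order $(q/n)\log(en/q)$. In particular, $d$ attains only a fraction $O(n^{-1}\log n)$. Nevertheless, as $n\to\infty$, one Lanczos step from $d$ attains exactly one half, for every $\mu$. Any fixed number $r$ of steps attains at least $r/(r+1)$.

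**Keywords:** Modified Newton method, negative curvature, Cholesky factorization, complete pivoting, Lanczos method, random matrices

## 1. Introduction

In this paper we study directions of negative curvature obtained from a Cholesky factorization that cannot be completed. For an indefinite symmetric $n\times n$ matrix $H$, the quality of a vector $d$ is measured by its *curvature ratio*

$$\frac{d^THd}{\lambda_{\min}(H)\,d^Td}.$$

Triangular factorizations have long been used to find such directions; see Gill and Murray [GM74] and Moré and Sorensen [MS79]. Forsgren, Gill and Murray [FGM89] factorize a positive-definite principal submatrix chosen by complete pivoting. They regard the remaining variables as locked, and form $d$ by releasing one or two of them. The lower bound on the curvature ratio proved there, and for a variant in [FGM95], is exponentially small in $n$. Yet the ratio exceeded $0.1$ in at least 95% of the cases reported in [FGM89, Section 8.4], where $n\le20$.

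This raises a question. When $H$ is large and typical, how much negative curvature is exposed by releasing a few variables? If it is little, is $d$ still useful?

We answer for a shifted matrix from the Gaussian orthogonal ensemble (GOE), the form taken by the Hessian of an isotropic Gaussian random function (see Fyodorov [Fyo04]). The shift $\mu\in(0,2)$ and a sufficiently small pivot tolerance are fixed, and $n\to\infty$.

It is shown that the factorization stops after about $\mu^2n/4$ steps. The best ratio available from $q$ released variables has order $(q/n)\log(en/q)$, so $d$ is asymptotically flat. However, the best ratio in the plane spanned by $d$ and $Hd$ tends to $1/2$, whatever the value of $\mu$. By contrast, when $\mu$ is near $2$, the Lanczos method from a random vector needs about $\pi/\sqrt{2-\mu}$ steps to find any negative curvature.

We know of no earlier average-case analysis of this direction. The closest work concerns Gaussian elimination with partial pivoting, by Huang and Tikhomirov [HT24] and Urschel [Urs26]. From [HT24] we borrow the description of unchosen rows as conditioned Gaussian vectors, and the use of union bounds over short runs of pivots. Lemma 4.3 adapts the method of characteristics for resolvents (see von Soosten and Warzel [SW19]). Attal and Allez [AA24] computed mean eigenvector overlaps between a GOE matrix and a *fixed* principal submatrix. The limit found here for the adaptively computed vector $d$ agrees with their formula at the edge of the spectrum. The idea of improving a direction of negative curvature by Lanczos steps is not new; see Boman [Bom99].

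## 2. Basics

### 2.1. The factorization and the direction

We recall the procedure of [FGM89], in exact arithmetic. Given $\epsilon,\eta\in(0,1)$ and $h_{\min}>0$, put

$$\tau=\epsilon^2\max\{\max_i h_{ii},\,h_{\min}\}.$$

At each step the pivot is the largest diagonal element of the current Schur complement, provided that it is at least $\tau$. Suppose that the process stops after $n_1$ steps, leaving $n_2=n-n_1$ *locked* indices. After permutation,

$$H=\begin{pmatrix}H_{11}&H_{12}\\H_{21}&H_{22}\end{pmatrix},\qquad S=H_{22}-H_{21}H_{11}^{-1}H_{12},\qquad \rho=\max_{i,j}|s_{ij}|.$$

If $\rho<\tau/\eta$, then $d=0$. Otherwise, take $v=e_i$ if $s_{ii}=-\rho$ for some $i$. Failing that, take $v=(e_i-\operatorname{sgn}(s_{ij})e_j)/\sqrt2$, where $|s_{ij}|=\rho$. Up to sign,

$$d=\begin{pmatrix}-H_{11}^{-1}H_{12}v\\ v\end{pmatrix},\qquad Hd=\begin{pmatrix}0\\ Sv\end{pmatrix},\qquad d^THd\le-(1-\eta)\rho. \tag{2.1}$$

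The inequality holds because every $s_{ii}$ is less than $\tau\le\eta\rho$.

### 2.2. Assumptions

**A1.** $H=\mu I+W$, with $\mu\in(0,2)$ fixed. The matrix $W$ is symmetric, with independent centred normal elements on and above the diagonal. Their variance is $2/n$ on the diagonal and $1/n$ elsewhere.

**A2.** The parameters $\epsilon,\eta,h_{\min}$ are fixed and satisfy $\epsilon^2\max\{\mu,h_{\min}\}<\eta\tau_0$. Here $\tau_0\le\mu/8$ is a positive constant, depending only on $\mu$, that is defined in (5.2).

### 2.3. Terminology

"With high probability" (w.h.p.) means with probability tending to one as $n\to\infty$. The letters $c$ and $C$ denote positive constants that depend only on $\mu$ and may change between occurrences. Inequalities are asserted for large $n$, and $A-z$ means $A-zI$. Put

$$\alpha=\mu^2/4,\qquad \ell=n^{-1}\log n,\qquad \gamma_q=q\log(en/q).$$

For $1\le q\le n$, the number $\gamma_q$ increases with $q$, and $\max\{q,\log n,\log\binom nq\}\le\gamma_q\le n$.

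For $k\le n_1$, let $\mathcal P_k$ be the set of the first $k$ pivot indices, $A_k$ the corresponding submatrix in pivot order, and $\pi_k$ the $k$-th pivot. Write $\mathcal P=\mathcal P_{n_1}$. The best curvature available from releasing $q$ variables is

$$\kappa(q)=\min\{\lambda_{\min}(H_{\mathcal P\cup J,\mathcal P\cup J}) : J\cap\mathcal P=\emptyset,\ |J|=q\},$$

which is nonincreasing in $q$. The result of $r$ Lanczos steps from $d$ is

$$\theta_r=\min\{x^THx : \|x\|=1,\ x\in\operatorname{span}(d,Hd,\dots,H^rd)\}.$$

The semicircle density of mass $t$ is $\varphi_t(x)=\frac1{2\pi}\sqrt{(4t-(x-\mu)^2)_+}$. Its support begins at $a(t)=\mu-2\sqrt t$, and

$$\int\frac{\varphi_t(x)}{x-a(t)}\,dx=\sqrt t. \tag{2.2}$$

### 2.4. Standard results

**S1.** In probability, $\lambda_{\min}(H)\to\mu-2$, and w.h.p. $\|H\|\le5$ [AGZ10].

**S2.** The expected spectral distribution function of a GOE matrix of order $k$ is uniformly within $O(k^{-1/4})$ of the semicircle law [Bai93].

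**S3.** An $L$-Lipschitz function of a standard normal vector differs from its mean by more than $x$ with probability at most $2e^{-x^2/(2L^2)}$ [BLM13].

**S4.** If $b\sim N(0,I/n)$ and $F$ is a fixed complex matrix, then $|b^TFb-\operatorname{tr}F/n|\le C(\sqrt x\,\|F\|_F+x\|F\|)/n$, except with probability $4e^{-x}$ [RV13].

**S5.** Let $x_1,\dots,x_N$ be independent copies of a random vector of dimension at most $D\le N$, whose density is at most $C$ times the standard normal density. Then $\|N^{-1}\sum x_jx_j^T-\mathbb Ex_1x_1^T\|\le C\sqrt{D/N}$, except with probability $2e^{-D}$ [Ver12, Remark 5.40].

Since $\max_i|h_{ii}-\mu|\to0$ in probability, w.h.p. we have $n_1\ge1$ and $\epsilon^2h_{\min}\le\tau\le\eta\tau_0\le\mu/8$.

## 3. Preliminary Discussion

The pivots depend on $H$, so $A_k$ is not a shifted GOE matrix. This section gives three ways of controlling the dependence. The first applies to all principal submatrices at once.

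**Lemma 3.1.** *Except with probability $e^{-n}$, for every index set $J$ and every function $f$ of total variation $V$,*

$$\Big|\frac1n\operatorname{tr}f(H_{JJ})-\int f\varphi_{|J|/n}\Big|\le CVn^{-1/4}.$$

*Consequently, w.h.p. $n_1\le\alpha n+Cn^{5/6}$.*

**Proof.** It suffices to consider indicators of half-lines. For fixed $J$, S2 gives the bound for the expectation. Let $f$ fall linearly from $1$ to $0$ on an interval of length $n^{-1/4}$. Then $n^{-1}\operatorname{tr}f(H_{JJ})$ is $\sqrt2n^{-3/4}$-Lipschitz in the standardized elements of $W$. By S3, it differs from its mean by more than $4n^{-1/4}$ with probability at most $2e^{-4n}$.

Take a union over the $2^n$ sets and over $O(n^{1/4})$ such functions covering $[-3,5]$. Since $\varphi_t\le1/\pi$, monotonicity gives the bound for every half-line.

Finally, $H_{11}$ is positive definite, whereas $\int_{-\infty}^0\varphi_t\ge c(t-\alpha)^{3/2}$ for $\alpha\le t\le1$. ∎

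The second is a *deletion property*. If $1\le k\le n_1$ and $J\cap\mathcal P_k=\emptyset$, then deleting the rows and columns in $J$ does not change the first $k$ pivot steps. Indeed, $\tau$ is determined by the first pivot, and the diagonal elements of the Schur complements outside $J$ are unaffected.

**Lemma 3.2.** *Fix a family of at most $n^{20}$ complex functions on $(0,\infty)$. W.h.p. the following holds for every $f$ in the family, every $k\le n_1$, and every set $J$ of $q\ge1$ indices outside $\mathcal P_k$. With $F=f(A_k)$ and $B=H_{\mathcal P_kJ}$,*

$$\Big\|B^TFB-\frac{\operatorname{tr}F}nI\Big\|\le\frac Cn\big(\sqrt{\gamma_q}\,\|F\|_F+\gamma_q\|F\|\big),\qquad \|H_{JJ}-\mu\|\le C\sqrt{\gamma_q/n}. \tag{3.1}$$

*The constant does not depend on the family.*

**Proof.** Fix $J$, and define $F$ and $B$ using the factorization of the matrix with $J$ deleted. Conditional on that matrix, $Bx\sim N(0,I/n)$ for every unit vector $x$, and $x^TW_{JJ}x\sim N(0,2/n)$.

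Apply S4 and S3, with failure probability $O(e^{-30\gamma_q})$, to each point of a $1/4$-net of the unit sphere having at most $9^q$ points. The failure probabilities, summed over the net, $f$, $k$ and $J$, tend to zero. The deletion property transfers the bounds to the factorization of $H$. ∎

Only explicitly named functions are used below, and we take them all to be in the family.

The third describes the columns that have not been chosen. Let $\Pr_0$ be the law of independent $b\sim N(0,I/n)$ and $h\sim N(\mu,2/n)$, with the components of $b$ in pivot order. Let $Q_i(b)$ be the quadratic form of $A_i^{-1}$ in the first $i$ components of $b$, with $Q_0=0$. Define

$$E_k=\{h-Q_i(b)<\pi_{i+1}\ \text{ for } 0\le i<k\},\qquad E_*=E_{n_1}\cap\{h-Q_{n_1}(b)<\tau\},$$

and put $p_k=\Pr_0(E_k)$ and $p_*=\Pr_0(E_*)$. Note that $p_0=1$ and $p_k\ge p_*$.

**Lemma 3.3.** *Conditional on $n_1\ge k\ge1$ and $(\mathcal P_k,A_k)$, the pairs $(H_{\mathcal P_kj},h_{jj})$, $j\notin\mathcal P_k$, are independent with law $\Pr_0(\cdot\mid E_k)$. Conditional on $n_1\ge1$ and $(\mathcal P,H_{11})$, the same holds with $E_*$. In both cases the remaining elements of $H$ keep their original law, independently of these pairs.*

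**Proof.** Fix $J$ with $|J|=k$. Apart from ties, which have probability zero, $\mathcal P_k=J$ precisely when two conditions hold. The factorization of $H_{JJ}$ must run to completion, and $(H_{Jj},h_{jj})\in E_k$ must hold for each $j\notin J$, where $E_k$ is computed from $H_{JJ}$. Given $H_{JJ}$, these are separate conditions on independent pairs. The event $\mathcal P=J$ has the same description with $E_*$. ∎

The next lemma bounds how quickly $p_k$ can decrease.

**Lemma 3.4.** *For $x\in(0,1)$ and integers $k,D\ge0$ with $k+D\le n$,*

$$\Pr\big(\max\{k,1\}\le n_1\le k+D,\ p_*\le xp_k\big)\le x^{n-k-D}\sum_{i\le D}\binom ni .$$

*In particular, w.h.p. $p_*\ge c_0:=4^{-2/(1-\alpha)}$.*

**Proof.** Fix $J\subseteq J'$ with $|J|=k$ and $1\le|J'|\le k+D$. Condition on a matrix $H_{J'J'}$ whose factorization runs to completion, begins with the indices in $J$, and has $p_*\le xp_k$. The conditional probabilities of $\mathcal P=J'$ and $\mathcal P_k=J$ are $p_*^{\,n-|J'|}$ and $p_k^{\,n-|J'|}$, respectively. Hence

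$$\Pr(\mathcal P_k=J,\ \mathcal P=J',\ p_*\le xp_k)\le x^{n-k-D}\Pr(\mathcal P_k=J).$$

Sum over $J'$ and $J$. For the last assertion, take $k=0$, $D=\lfloor(1+\alpha)n/2\rfloor$ and $x=c_0$, and use Lemma 3.1. ∎

From now on we work on the intersection of the high-probability events already obtained. When conditioning on $(\mathcal P_k,A_k)$ or $(\mathcal P,H_{11})$, we assume only properties determined by that pair.

## 4. The Cholesky Factorization

### 4.1. The number of pivots

Put $\delta=n^{-1/50}$. While the factorized block is well conditioned, pivoting has almost no preference for any one direction of $b$. For a unit vector $u$, write $b^\perp=b-uu^Tb$. Call an event $E$ *$\omega$-neutral* if, for every $u$, there is an event $E'$ determined by $(b^\perp,h)$ such that $\Pr_0(E\triangle E')\le\omega$.

**Lemma 4.1.** *If $k\le n_1$ and $\lambda_{\min}(A_i)\ge\delta$ for $1\le i<k$, then $E_k$ is $n^{-2/5}$-neutral, for $b$ of any dimension at least $k$. Any $\omega$-neutral event $E$ with $\Pr_0(E)\ge c_0$ satisfies*

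$$\|n\,\mathbb E_0[bb^T\mid E]-I\|\le C\sqrt\omega .$$

**Proof.** We have $E_k=\{h<\xi(b)\}$, where $\xi(b)=\min_{i<k}(\pi_{i+1}+Q_i(b))$. Take $E'=\{h<\xi(b^\perp)\}$. The matrix $M_i$ of $Q_i$ has norm at most $1/\delta$, and

$$Q_i(b)-Q_i(b^\perp)=2(u^Tb)\,u^TM_ib^\perp+(u^Tb)^2u^TM_iu.$$

Each $u^TM_ib^\perp$ is a centred normal variable, independent of $u^Tb$, with variance at most $1/(n\delta^2)$. Therefore

$$\mathbb E_0|\xi(b)-\xi(b^\perp)|\le C\sqrt{\log n}/(n\delta).$$

The density of $h$ is at most $\sqrt n$, so $\Pr_0(E_k\triangle E')\le C\sqrt\ell/\delta\le n^{-2/5}$.

For the second assertion, put $g=\sqrt n\,u^Tb$. Since $\mathbb E_0[(g^2-1)1_{E'}]=0$, the Cauchy–Schwarz inequality gives $|\mathbb E_0[(g^2-1)1_E]|\le\sqrt{2\omega}$. ∎

Neutrality prevents an isolated eigenvalue of $A_k$ from reaching zero early. Let $k_0=\lfloor(\mu/2-\delta)^2n\rfloor$, so that $a(k/n)\ge2\delta$ for $k\le k_0$.

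**Lemma 4.2.** *W.h.p. $n_1>k_0$, and $\lambda_{\min}(A_k)\ge a(k/n)-\delta$ for $1\le k\le k_0$.*

**Proof.** Let $1\le k'\le k\le k_0$. Let the orthonormal columns of $U$ span the eigenvectors of $A_{k'}$ with eigenvalues below $a(k'/n)$. By Lemma 3.1 there are at most $Cn^{3/4}$ columns. Put $b_j=H_{\mathcal P_{k'}j}$.

Condition on $(\mathcal P_k,A_k)$, and suppose that $p_k\ge c_0$ and that the hypothesis of Lemma 4.1 holds. Lemmas 3.3 and 4.1, together with S5, give

$$\Big\|\sum_{j\notin\mathcal P_k}U^Tb_jb_j^TU-\Big(1-\frac kn\Big)I\Big\|\le Cn^{-1/8}, \tag{4.1}$$

except with probability $2\exp(-n^{3/4})$. Thus w.h.p. (4.1) holds for all such pairs $(k',k)$.

We now use induction on $k$. Assume that $n_1\ge k$ and that the eigenvalue bound holds at all earlier steps. Then the hypothesis of Lemma 4.1 holds. Put $L=\lceil n^{9/10}\rceil$ and $t=k/n$. If $k\le L$, the second bound in (3.1) gives $\lambda_{\min}(A_k)\ge\mu-o(\delta)$, which suffices.

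Otherwise, put $k'=k-L$, $t'=k'/n$, $J=\mathcal P_k\setminus\mathcal P_{k'}$, $B=H_{\mathcal P_{k'}J}$ and $z=a(t)-\delta$. Subtracting (4.1) for $(k',k)$ from (4.1) for $(k',k')$ gives

$$\|U^TB\|^2\le L/n+Cn^{-1/8}.$$

By the induction hypothesis, every eigenvalue of $A_{k'}-z$ is at least $a(t')-a(t)\ge L/(n\sqrt t)$. Hence

$$(A_{k'}-z)^{-1}\preceq f(A_{k'})+\frac{n\sqrt t}L\,UU^T,\qquad f(x)=\frac{1_{x\ge a(t')}}{x-z}.$$

Here $0\le f\le1/\delta$, and $f$ has total variation at most $2/\delta$. By Lemma 3.1, (2.2) and (3.1),

$$\|B^Tf(A_{k'})B\|\le\sqrt t+C\big(n^{-1/4}+n^{-1/20}\sqrt{\log n}\big)/\delta=\sqrt t+o(\delta).$$

The term involving $U$ contributes at most $\sqrt t+Cn^{-1/40}=\sqrt t+o(\delta)$. Also, $H_{JJ}-z\succeq(2\sqrt t+\delta-o(\delta))I$. The Schur complement of $A_{k'}-z$ in $A_k-z$ is therefore positive definite. This proves the eigenvalue bound at step $k$.

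In particular, $\lambda_{\min}(A_k)\ge\delta$. Lemma 3.1, applied to $1_{x\ge\delta}/x$, and (2.2) give $n^{-1}\operatorname{tr}A_k^{-1}\le\mu/2+o(1)$. By (3.1), every diagonal element of the current Schur complement is at least $\mu/2-o(1)>\tau$. Thus $n_1\ge k+1$. ∎

**Corollary 4.1.** *W.h.p. $|n_1-\alpha n|\le Cn^{49/50}$, and $E_*$ is $\omega$-neutral with $\omega=n^{-1/60}$.*

**Proof.** The first assertion follows from Lemmas 3.1 and 4.2. Lemma 3.4, with $k=k_0$, $D=\lceil Cn^{49/50}\rceil$ and $x=1-n^{-1/55}$, shows that w.h.p. $p_{k_0}-p_*\le n^{-1/55}$. Since $E_*\subseteq E_{k_0}$, the second assertion follows from Lemma 4.1. ∎

### 4.2. The small eigenvalues of the factorized block

At termination, $b^TH_{11}^{-1}b$ is at least about $\mu-\tau$ for every locked column $b$. The next lemma implies that a shift of order $\ell$ removes a fixed part of this quantity.

**Lemma 4.3.** *There is a constant $K\ge1$, depending only on $\mu$, such that w.h.p.*

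$$n^{-1}\operatorname{tr}(H_{11}+K\ell)^{-1}\le2\mu/3.$$

**Proof.** For $y=\operatorname{Im}z>0$, define

$$\sigma_k(z)=\mu-z-\tfrac1n\operatorname{tr}(A_k-z)^{-1},\qquad \nu_k(z)=-\operatorname{Im}\sigma_k(z)\ge y.$$

If $(b,h)$ borders $A_k$ to give $A_{k+1}$, put $\psi_k(z)=h-z-b^T(A_k-z)^{-1}b$. Since $\det(A_{k+1}-z)=\psi_k\det(A_k-z)$, we have

$$\sigma_{k+1}=\sigma_k+\frac{\psi_k'}{n\psi_k},\qquad |\sigma_{k+1}-\sigma_k|\le\frac1{ny},\qquad |\sigma_k'|\le\frac{\nu_k}y. \tag{4.2}$$

Moreover, $\|(A_k-z)^{-1}\|_F^2\le n\nu_k/y$. Apply (3.1) to the resolvent and its square, on a grid of mesh $n^{-6}$. Since the derivatives involved are $O(n^3)$, it follows for all $|z|\le n$ with $y\ge\ell$ that

$$|\psi_k-\sigma_k|+y|\psi_k'-\sigma_k'|\le C\big(\sqrt{\ell\nu_k/y}+\ell/y\big). \tag{4.3}$$

We first obtain a crude bound. Take $k=n_1-1$, $F=(A_k+\ell)^{-1}$ and $m=\operatorname{tr}F/n$. The last pivot is positive and $\|F\|_F^2\le nm/\ell$, so (3.1) gives

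$$m-C(\sqrt m+1)\le b^TFb<h\le3.$$

Thus $m\le C$. For $\lambda>0$ and $y\ge\ell$ we have $|\lambda-\mathrm iy|\ge(\lambda+\ell)/\sqrt2$. With (4.2), this gives $|\sigma_{n_1}(\mathrm iy)|\le C_0$ for $\ell\le y\le1$, where $C_0$ is a constant.

Put $\chi(y)=(\ell/y)^{1/3}$. We claim that there is a constant $M\ge\max\{1,2C_0\}$ with the following property. If $z=\mathrm iy$ with $\ell\le y\le1$, and $\nu:=\nu_{n_1}(z)\ge M\chi(y)$, then $\sigma:=\sigma_{n_1}(z)$ satisfies

$$|\sigma(\mu-z-\sigma)-n_1/n|\le C\chi(y). \tag{4.4}$$

To prove this, write $\chi=\chi(y)$ and define, backwards from $z_{n_1}=z$,

$$w_k=\sigma_k(z_k),\qquad z_k=z_{k+1}+\frac1{nw_{k+1}},\qquad y_k=\operatorname{Im}z_k .$$

We show by downward induction that $|w_k-\sigma|\le\chi|\sigma|$. Note that $\chi|\sigma|\le\nu/2\le|\sigma|/2$ and $ny\nu\ge\log n$. If the bound holds at all indices above $k$, then $|z_k|\le n$ and

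$$|z_k-z_{k+1}|\le\frac2{n|\sigma|}\le\frac y2,\qquad y_k-y_{k+1}\ge\frac{2\nu}{9n|\sigma|^2}. \tag{4.5}$$

Put $\zeta=z_{k+1}$ and $\beta=\sqrt{\ell\nu/y_{k+1}}$, so that

$$1/(ny_{k+1})\le\ell/y_{k+1}\le\beta\le\nu/\sqrt M .$$

By (4.2), $\nu_k(\zeta)\le2\nu$. Hence (4.2) and (4.3) give

$$|\psi_k(\zeta)-w_{k+1}|\le C\beta,\qquad |\psi_k'(\zeta)-\sigma_k'(\zeta)|\le C\beta/y_{k+1}.$$

In particular, $|\psi_k(\zeta)|\ge|\sigma|/4$ if $M$ is large. On the segment from $\zeta$ to $z_k$ we have $|\sigma_k''|\le C\nu/y_{k+1}^2$. Taylor expansion and (4.2) therefore yield

$$w_k-w_{k+1}=\frac1n\Big(\frac{\sigma_k'(\zeta)}{w_{k+1}}-\frac{\psi_k'(\zeta)}{\psi_k(\zeta)}\Big)+O\Big(\frac{\nu}{n^2|\sigma|^2y_{k+1}^2}\Big).$$

Using $\nu\le|\sigma|$ and then (4.5), we obtain

$$|w_k-w_{k+1}|\le\frac{C\beta}{n|\sigma|y_{k+1}}\le C|\sigma|\sqrt{\frac\ell\nu}\;\frac{y_k-y_{k+1}}{y_{k+1}^{3/2}}.$$

The same estimate holds at each earlier stage of the induction. Since $y_k\le\frac32y_{k+1}$, comparison with an integral gives

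$$|w_k-\sigma|\le C|\sigma|\sqrt{\ell/(\nu y)}\le C|\sigma|\chi/\sqrt M .$$

The constant is independent of $M$, so the induction closes when $M$ is large. Finally,

$$w_0=\mu-z_0=\mu-z-\frac1n\sum_{k=1}^{n_1}\frac1{w_k}.$$

Multiplication by $\sigma$ gives (4.4).

Now let $y$ be the least number with $y\ge K\ell$ and $\nu_{n_1}(\mathrm iy)\ge M\chi(y)$. Since $\nu_{n_1}(\mathrm iy)\ge y$, it exists and tends to zero. By (4.4) and Corollary 4.1,

$$|\sigma_{n_1}(\mathrm iy)-\mu/2|^2\le CK^{-1/3}+o(1).$$

For $K\ell\le x<y$, (4.2) gives $|\sigma_{n_1}'(\mathrm ix)|\le M\chi(x)/x$, whose integral is at most $3MK^{-1/3}$. Consequently,

$$\big|n^{-1}\operatorname{tr}(H_{11}-\mathrm iK\ell)^{-1}-\mu/2\big|\le CK^{-1/6}+o(1).$$

For $\lambda,x>0$, the number $1/(\lambda+x)$ is at most the sum of the real and imaginary parts of $1/(\lambda-\mathrm ix)$. The result follows on taking $K$ large. ∎

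## 5. Releasing the Locked Variables

We begin by limiting the curvature that any set of released variables can supply.

**Lemma 5.1.** *There are constants $K_1$ and $C_1$, depending only on $\mu$, such that w.h.p. the following holds. For every set $J$ of $q\ge1$ locked indices, with $B=H_{\mathcal PJ}$,*

$$\|B^T(H_{11}+y)^{-1}B\|\le3\mu/4\quad\text{for } y\ge K_1\gamma_q/n. \tag{5.1}$$

*Moreover, $\kappa(q)\ge-K_1\gamma_q/n$ and $\lambda_{\min}(H_{11})\le C_1\ell$.*

**Proof.** By monotonicity we may take $y=K_1\gamma_q/n$, with $K_1\ge K$. For $F=(H_{11}+y)^{-1}$, Lemma 4.3 gives $\operatorname{tr}F\le2\mu n/3$, and hence $\|F\|_F^2\le2n/y$. By (3.1), the norm in (5.1) is at most $2\mu/3+CK_1^{-1/2}$. This proves (5.1) for large $K_1$.

Also, $\|H_{JJ}-\mu\|\le C\sqrt{\gamma_q/n}\le\mu/8+y$ for large $K_1$. Thus $H_{JJ}+y-B^TFB\succeq(\mu/8)I$, which gives $\kappa(q)\ge-y$.

Finally, take $q=1$ and put $\lambda=\lambda_{\min}(H_{11})$. A locked column $(b,h)$ satisfies $b^TH_{11}^{-1}b>h-\tau\ge5\mu/6$. Since $F\succeq\frac\lambda{\lambda+y}H_{11}^{-1}$, (5.1) gives $\lambda/(\lambda+y)\le9/10$. Hence $\lambda\le9y$. ∎

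So far, A2 has been used only through $\tau\le\mu/8$. We may therefore define

$$\tau_0=\min\{\mu/8,\ 1/(400C_1)\}. \tag{5.2}$$

The next lemma shows that the bound on $\kappa(q)$ has the correct order.

**Lemma 5.2.** *W.h.p. $\rho\ge\tau_0$, $d\ne0$, and $\kappa(q)\le-c\gamma_q/n$ for all $1\le q\le n_2$.*

**Proof.** Condition on $(\mathcal P,H_{11})$. Let $u$ be a unit eigenvector for $\lambda=\lambda_{\min}(H_{11})\le C_1\ell$. Put $g=\sqrt n\,u^Tb$ and $Q=Q_{n_1}$, so that $Q(b)=Q(b^\perp)+g^2/(n\lambda)$. Let $E'$ be the event supplied for $u$ by Corollary 4.1, and set

$$G=\{h-Q(b^\perp)-1/(n\lambda)\ge\tau\}.$$

The event $G\cap\{|g|\le1\}$ is disjoint from $E_*$, and $g$ is independent of $(b^\perp,h)$. It follows that $\Pr_0(E'\cap G)\le2\omega$, and hence that $\Pr_0(E'\setminus G)\ge c_0-3\omega$.

Let $\Gamma_q=\{g^2\ge\gamma_q/(100q)\}\setminus G$. A standard normal variable satisfies $\Pr(g^2\ge x)\ge ce^{-x}$. Since $\omega=o(n^{-1/100})$, we obtain

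$$\Pr\nolimits_0(\Gamma_q\mid E_*)\ge c(c_0-3\omega)(q/n)^{1/100}-\omega\ge c(q/n)^{1/100}.$$

By Lemma 3.3 and the Chernoff bound, there is a constant $c_1>0$ such that w.h.p., for every $q\le c_1n$, at least $q$ locked columns belong to $\Gamma_q$.

A column in $\Gamma_1$ satisfies

$$Q(b)>h-\tau+\frac{g^2-1}{n\lambda}\ge h+\frac\ell{400\lambda},$$

because $\tau\le\tau_0\le\ell/(400\lambda)$. The corresponding diagonal element of $S$ is less than $-\tau_0$. Thus $\rho\ge\tau_0\ge\tau/\eta$, and $d\ne0$. For $y=\ell/1200$ we have $h+\lambda+y\le3$, and so

$$b^T(H_{11}+y)^{-1}b>\frac{\lambda h+\ell/400}{\lambda+y}\ge h+y.$$

Therefore $\kappa(1)<-\ell/1200$. By monotonicity, this proves the result whenever $\gamma_q\le2000C_1\log n$.

For larger $q\le c_1n$, choose $J$ to consist of $q$ columns in $\Gamma_q$. Put $B=H_{\mathcal PJ}$ and $y=\gamma_q/(2000n)\ge\lambda$. Then

$$\|B^T(H_{11}+y)^{-1}B\|\ge\frac{\|B^Tu\|^2}{\lambda+y}\ge10>\|H_{JJ}+y\|,$$

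so $\kappa(q)<-y$. The case $q>c_1n$ follows from monotonicity and $\gamma_q\le n$. ∎

For $d$ itself, the exponential worst-case bound may be replaced by a polynomial one.

**Lemma 5.3.** *W.h.p. $d^THd/d^Td\le-2n^{-3}/\log n$.*

**Proof.** Put $\beta=n^{-3}(\log n)^{-1/2}$. For each $j$, factorize the matrix with index $j$ deleted. Consider the first step, if any, at which the factorized block has an eigenvalue below $\beta$. Let $u$ be a corresponding unit eigenvector and $b$ the corresponding part of column $j$. By independence,

$$\Pr\big((u^Tb)^2\le3\beta\big)\le\sqrt{3\beta n}=o(1/n).$$

Thus w.h.p. this event occurs for no $j$. By the deletion property, at the first step with $\lambda_{\min}(A_k)<\beta$ every unchosen column has $Q_k(b)>3>h$, and the factorization stops.

Hence $A=A_{n_1-1}$ satisfies $\|A^{-1}\|\le1/\beta$. If $b$ is the last pivot column, the bordering formula gives

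$$\|H_{11}^{-1}\|\le\|A^{-1}\|+\frac{1+\|A^{-1}b\|^2}{\pi_{n_1}}\le\frac1\beta+\frac{1+3/\beta}{\epsilon^2h_{\min}}.$$

Put $x=-d^THd$. By (2.1) and Lemma 5.2, $x\ge(1-\eta)\tau_0$. Since $v^TH_{21}H_{11}^{-1}H_{12}v\le5+x$, we have $\|d\|^2\le1+(5+x)\|H_{11}^{-1}\|$. Thus $x/\|d\|^2$ is at least a fixed positive multiple of $\beta$, which suffices for large $n$. ∎

## 6. The Spectral Measure of the Direction

Let the orthonormal columns of $U$ be the eigenvectors of $H_{11}$ with eigenvalues at most $\ell\log n$, extended by zeros to length $n$. We first show that $d$ lies almost in their span.

**Lemma 6.1.** *W.h.p. $U$ has at most $3\log^2n$ columns. In probability, $\|d-UU^Td\|/\|d\|\to0$.*

**Proof.** Put $y=\ell\log n$. Each eigenvalue at most $y$ contributes at least $1/(2y)$ to $\operatorname{tr}(H_{11}+y)^{-1}$, which is at most $2\mu n/3$. This gives the first assertion.

For $\lambda\ge y$ we have $\lambda^{-2}\le2/(y(\lambda+y))$. With $b=H_{12}v$, (2.1) and (5.1) give

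$$\|d-UU^Td\|^2\le1+\frac2y\,b^T(H_{11}+y)^{-1}b\le1+\frac3y .$$

On the other hand, Lemmas 5.1 and 5.2 give

$$\|d\|^2\ge\frac{|d^THd|}{|\kappa(2)|}\ge\frac{c(1-\eta)}\ell .$$

The quotient of the two bounds is $O(1/\log n)$. ∎

Let $m(z)=\int\varphi_1(x)(x-z)^{-1}dx$, which satisfies $m=1/(\mu-z-m)$. Define

$$\Phi(z)=\frac1{-z-(1-\alpha)m(z)}.$$

The following lemma shows that all unit vectors in the range of $U$ have asymptotically the same spectral measure.

**Lemma 6.2.** *Fix $z$ with $\operatorname{Im}z\ge1$, and let $R=(H-z)^{-1}$. Then $\|U^TRU-\Phi(z)I\|\to0$ in probability.*

**Proof.** Let $R^{(j)}$ be the resolvent with index $j$ deleted, extended by zeros. Let $x_j$ be column $j$ of $H$ with its diagonal element replaced by zero. All the resolvents have norm at most one, and

$$R_{jj}=(h_{jj}-z-x_j^TR^{(j)}x_j)^{-1}.$$

Lemma 3.1 and S4 therefore give $\mathbb E|R_{jj}-m|^2\le Cn^{-1/2}$. Write $\mathbb E_*$ for expectation conditional on $(\mathcal P,H_{11})$. By Markov's inequality, w.h.p.

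$$n^{-1}\sum_j\mathbb E_*|R_{jj}-m|^2\le n^{-1/4}. \tag{6.1}$$

Fix such a value of $(\mathcal P,H_{11})$, and let $j$ be locked. By Lemmas 3.3 and 3.4, $x_j$ is conditionally independent of $R^{(j)}$, and its density is at most $1/c_0$ times its original normal density. By Lemma 4.1 and Corollary 4.1, the matrix $n\,\mathbb E_*x_jx_j^T$ is within $C\sqrt\omega$ of the identity on the coordinates other than $j$.

Let $u,u'$ be columns of $U$. Put $X=u^TRu'$ and $X_j=u^TR^{(j)}u'$. Block inversion gives

$$e_j^TRu'=-R_{jj}\,x_j^TR^{(j)}u',\qquad X-X_j=R_{jj}(x_j^TR^{(j)}u)(x_j^TR^{(j)}u').$$

Hence $\mathbb E_*|X-X_j|^2\le C/n^2$. Assign each off-diagonal element of $H_{22}$ to one of its two indices. The conditional law of $H$ is then a product over the locked indices, and $X_j$ does not involve the $j$-th factor. The Efron–Stein inequality [BLM13, Theorem 3.1] gives $\mathbb E_*|X-\mathbb E_*X|^2\le C/n$.

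If $\lambda$ is the eigenvalue of $H_{11}$ belonging to $u$, then $Hu=\lambda u+\sum_{j\notin\mathcal P}(x_j^Tu)e_j$. The identity $u^T(H-z)Ru'=u^Tu'$ becomes

$$(\lambda-z)X-\sum_{j\notin\mathcal P}R_{jj}(u^Tx_j)(x_j^TR^{(j)}u')=u^Tu'.$$

Take conditional expectations. By (6.1) and the Cauchy–Schwarz inequality, replacing each $R_{jj}$ by $m$ changes the sum by $O(n^{-1/8})$. Each remaining product has expectation $(\mathbb E_*X+O(\sqrt\omega))/n$. Since $\lambda\le\ell\log n$ and $n_2/n=1-\alpha+O(\delta)$, we obtain

$$(-z-(1-\alpha)m)\,\mathbb E_*X=u^Tu'+O(\sqrt\omega).$$

The coefficient on the left has modulus at least one. Summing over $u$ and $u'$ gives

$$\mathbb E_*\|U^TRU-\Phi I\|_F^2\le C\omega\log^4n\to0 .$$

∎

## 7. Asymptotic Curvature Properties

The lemmas of Sections 4 and 5 answer the first part of the question.

**Theorem 7.1.** *Under A1 and A2, the following statements hold with probability tending to one.*

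*(a) The number of pivots satisfies $|n_1-\mu^2n/4|\le Cn^{49/50}$.*

*(b) For every $1\le q\le n_2$,*

$$c\,\frac qn\log\frac{en}q\;\le\;\frac{\kappa(q)}{\lambda_{\min}(H)}\;\le\;C\,\frac qn\log\frac{en}q .$$

*(c) The vector $d$ is nonzero, and*

$$\frac1{n^3\log n}\;\le\;\frac{d^THd}{\lambda_{\min}(H)\,d^Td}\;\le\;C\,\frac{\log n}n .$$

**Proof.** Combine S1, Corollary 4.1 and Lemmas 5.1–5.3. For the upper bound in (c), note that $d^THd\ge\kappa(2)\,d^Td$. ∎

To answer the second part, let $\mathcal J$ be the infinite symmetric tridiagonal matrix with diagonal $(0,\mu,\mu,\dots)$ and off-diagonal $(\sqrt{1-\alpha},1,1,\dots)$. Let $\mathcal J_r$ be its leading submatrix of order $r+1$.

**Theorem 7.2.** *Under A1 and A2, for every fixed $r\ge1$,*

$$\frac{\theta_r}{\lambda_{\min}(H)}\longrightarrow\Theta_r(\mu):=\frac{\lambda_{\min}(\mathcal J_r)}{\mu-2}\qquad\text{in probability}.$$

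*For every $\mu\in(0,2)$,*

$$\Theta_1(\mu)=\frac12\qquad\text{and}\qquad\Theta_r(\mu)\ge\frac r{r+1}.$$

*The lower bound is the best possible one independent of $\mu$, since $\Theta_r(\mu)\to r/(r+1)$ as $\mu\to2$.*

**Proof.** Lemmas 6.1 and 6.2 give $d^T(H-z)^{-1}d/d^Td\to\Phi(z)$ in probability whenever $\operatorname{Im}z\ge1$. By its continued fraction, $\Phi$ is the Stieltjes transform of the spectral measure of $\mathcal J$ at the first coordinate vector. Since $\|H\|\le5$ w.h.p., every moment $d^TH^kd/d^Td$ converges in probability to the corresponding moment of this measure.

The limiting measure has infinite support, so its moment matrices are positive definite. The tridiagonal matrix produced by $r$ Lanczos steps is therefore a continuous function of finitely many moments near their limits. It converges to $\mathcal J_r$, and the first assertion follows from S1.

The matrix $\mathcal J_1$ has trace $\mu$ and determinant $\mu^2/4-1$. Its eigenvalues are $\mu/2\pm1$, so $\Theta_1=1/2$.

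For general $r$, put $\Delta=2-\mu$ and $\lambda=r\Delta/(r+1)$, and note that $1-\alpha=\Delta(1-\Delta/4)$. Define

$$x_0=r\sqrt{1-\alpha}/\lambda,\qquad x_i=(-1)^i(r+1-i)\quad(1\le i\le r).$$

Since $\mu+\lambda=2-\Delta/(r+1)$, direct calculation gives

$$x^T(\mathcal J_r+\lambda)x=r(r+1)-\frac{\Delta r(2r+1)}6-\frac{(1-\alpha)r^2}\lambda=-\frac{\Delta r(r-1)}{12}\le0.$$

Thus $\Theta_r\ge r/(r+1)$.

Finally, let $N$ be the trailing submatrix of $\mathcal J_r$ of order $r$, and let $\theta=\lambda_{\min}(\mathcal J_r)$. Then

$$-\theta=(1-\alpha)\,e_1^T(N-\theta)^{-1}e_1 .$$

As $\mu\to2$, we have $\theta\to0$, $(1-\alpha)/\Delta\to1$ and $e_1^TN^{-1}e_1\to r/(r+1)$. This gives the last assertion. ∎

## 8. Discussion

In this model, a fixed fraction of the best curvature cannot be obtained without releasing a fixed fraction of the variables. No rule for selecting one or two locked variables can improve on the order $n^{-1}\log n$. The good ratios observed for small problems therefore do not persist.

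The remedy is inexpensive. By (2.1), $Hd$ is formed from at most two columns of the Schur complement, which has already been computed. One product with $H_{22}$ then gives the best direction in the plane of $d$ and $Hd$. This direction is never worse than $d$, for any $H$, and under A1 and A2 its curvature ratio tends to one half.

The benefit of starting from $d$ is greatest when $H$ is nearly positive semidefinite. For a starting vector independent of $H$, the limiting Lanczos matrix has diagonal $\mu$ and off-diagonal $1$ (see Trotter [Tro84]). After $r$ steps its smallest eigenvalue is $\mu-2\cos(\pi/(r+2))$. For any fixed $r$, this is positive when $\mu$ is close enough to $2$.

The order of $\kappa(q)$ and the limit of $\theta_r$ have been determined, but the exact order of the curvature along $d$ itself has not. Theorem 7.1(c) places it only between two polynomial bounds. The results are asymptotic, and the error exponents have not been optimized. They concern Gaussian matrices and the acceptance rule of [FGM89]; other ensembles and the rule of [FGM95] are not covered.
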